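\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eqdef}{\triangleq}
\newcommand{\der}{\Longrightarrow}

\title{On the Shannon Capacity of Random Reverse-Complement\\ and Palindromic Duplication Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Codes that correct every sequence of reverse-complement or palindromic duplications of a fixed length $k\geq 2$ are known to have asymptotic rate $0$. We prove that if the duplications occur at uniformly random positions, and a vanishing average error probability is allowed, then over every fixed alphabet the capacity tends to $1$ as $k\to\infty$. More precisely, rate $1-O((\log k)^{32}/k)$ is achievable with one code and one decoder, however many duplications occur. The same rate is achievable when random substitutions also occur, at a rate per position not exceeding that of duplications, provided the decoder knows the elapsed time. Without substitutions the capacity is positive for every $k$, except possibly for finitely many odd $k$ in the binary reverse-complement channel. The codes are not explicit.
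\end{abstract}

\section{Introduction}

Data written into the genome of a living organism~\cite{Shi17} is copied for as long as the organism reproduces, and the mutations it suffers accumulate. The writer usually does not know when the data will be read. It is therefore natural to ask for codes whose guarantee does not depend on the number of mutations.

We consider mutations that insert a reversed copy of a factor of length $k$ right after that factor. In a \emph{palindromic duplication} the copy is only reversed. In a \emph{reverse-complement duplication} its letters are also complemented, by $\mathsf{A}\leftrightarrow\mathsf{T}$ and $\mathsf{C}\leftrightarrow\mathsf{G}$. With $k=3$, examples of the two are
\[
\mathsf{GATTCA}\der \mathsf{GATT\underline{TTA}CA},
\qquad
\mathsf{GATTCA}\der \mathsf{GATT\underline{AAT}CA}.
\]
Later duplications may cut earlier copies, or copy them again.

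String-duplication systems originate in~\cite{FSB16}. For tandem duplication, where the copy is unaltered, codes of positive rate correct any number of errors~\cite{JFSB17}. Yohananov and Schwartz~\cite{YS23} showed that reversal changes this completely. For every $k\geq2$ and every even alphabet size, a code correcting any number of reverse-complement or palindromic duplications has size bounded independently of its length. The known codes of positive rate for $k\geq2$ restrict the errors. Single duplications are treated in~\cite{LWY19,BS22}. A fixed number of them is treated in~\cite{Zab26}, and is also covered by the substring-edit codes of~\cite{EnG26}. Sun and Ge~\cite{SG26} correct any number of duplications with one redundant symbol, but they need the duplicated factors to be disjoint factors of the codeword, and $k\geq3\lceil\log_q n\rceil$, where $n$ is the code length and $q$ is the alphabet size.

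The proof in~\cite{YS23} steers two strings to a common descendant by carefully placed duplications. It leaves open whether duplications that nobody steers also destroy the data. The usual model for these is the P\'olya string model, in which each position is chosen uniformly at random~\cite{EFSB19,BS22}. Work on this and related models concerns the entropy of the output and the frequencies of its factors~\cite{EFSB19,LSBF20,BS22,KE26}. We know of no earlier positive lower bound, for any fixed $k\geq2$, on the rate at which data survives an unbounded number of reversed duplications.

In this paper we show that, for large $k$, almost the full rate survives. We study the largest rate at which the average error probability tends to $0$ \emph{uniformly in the number of random duplications}. The length $k$ is fixed while $n\to\infty$, and the number of duplications may exceed any function of $n$. Our main result, Theorem~\ref{th:main}, is that for fixed $q$ this capacity is $1-O((\log k)^{32}/k)$. The bound persists under random substitutions whose rate per position is at most that of duplications, if the decoder knows the elapsed time. Table~\ref{tab:summary} lists the results.

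\begin{table}[ht]
\centering
\caption{Capacity under an unbounded number of duplications of length $k$. The rows apply to both duplication types, except that the second excludes binary reverse-complement duplication with odd $k$. In the last row the decoder knows the elapsed time, and $\mu$ is the ratio of the substitution rate to the duplication rate.}
\label{tab:summary}
\smallskip
\begin{tabular}{llll}
\toprule
Errors & Range & Capacity & Location\\
\midrule
Worst case & $k\geq2$, $q$ even & $0$ & \cite{YS23}\\
Random & $k\geq1$ & $\Omega(1/(k\log q))$ & Theorem~\ref{th:positive}\\
Random & $q$ fixed, $k\to\infty$ & $1-O((\log k)^{32}/k)$ & Theorem~\ref{th:main}\\
Random, with substitutions & $q$ fixed, $\mu\leq1$, $k\to\infty$ & $1-O((\log k)^{32}/k)$ & Theorem~\ref{th:main}\\
\bottomrule
\end{tabular}
\end{table}

The difficulty is that the channel keeps creating new factors, so the presence of a word in the output does not show that it was stored. Our decoder asks instead whether the occurrences of the word are abundant at every scale. This is related to recursive majority on trees~\cite{Mos98} and to ancestral reconstruction under insertions and deletions~\cite{ADHR}, although here no tree is given and only one string is observed. We control errors across scales by a sparsity argument of the kind used by G\'acs~\cite{Gac86}. The ingredient specific to these channels is Lemma~\ref{lem:create}: because the copy is reversed, a word without internal repeats is rarely created by accident, \emph{whatever the current string is}.

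Section~\ref{sec:pre} defines the channels and reduces coding to producing a short list. Section~\ref{sec:any} shows that the channel acts locally, and deduces that the capacity is positive. Section~\ref{sec:large} proves the main theorem. Section~\ref{sec:conc} lists some open problems.

\section{Preliminaries}
\label{sec:pre}

The alphabet is $\Z_q$, $q\geq2$. The letters of a string $y$ are $y_1,\dots,y_{|y|}$, a \emph{$k$-factor} consists of $k$ consecutive letters, and $y^R$ is the reverse of $y$. For reverse-complement duplication, $q$ is even, $a\mapsto\overline a$ is an involution without fixed points, and $\theta(v)\eqdef\overline v^R$. For palindromic duplication we put $\overline a=a$ and use the same formula. In both cases a duplication is a step
\[
uvw\der uv\,\theta(v)\,w,\qquad |v|=k.
\]
Unless stated otherwise, everything below applies to both types. In a \emph{random duplication}, the position of $v$ is uniform among all positions of $k$-factors in the current string.

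\begin{definition}
An $(n,M,\eta)$ code consists of $M$ codewords in $\Z_q^n$ and a decoder $\Z_q^*\to\{1,\dots,M\}$ such that, for \emph{every} $t\geq0$, a uniformly chosen message is decoded wrongly after $t$ random duplications with probability at most $\eta$. The \emph{Shannon capacity} $S_q(*)_k$ is the supremum of $\liminf_n\frac1n\log_qM_n$ over all sequences of $(n,M_n,\eta_n)$ codes with $\eta_n\to0$.
\end{definition}

We also use a channel in continuous time, following the classical embedding of urns in branching processes~\cite{AK68}. Each $k$-factor is duplicated at rate $1$, and each letter is overwritten at rate $\mu\geq0$ by a uniform symbol. We define $S_q(*;\mu)_k$ as above, requiring the error bound at every time $T\geq0$. Here the decoder may depend on $T$, but the codewords may not.

\begin{lemma}
\label{lem:coding}
Let $X$ be uniform on $\cX_n\subseteq\Z_q^n$. Suppose that for each $n$ there is an unbounded set of times $T$ at which the output determines a list of at most $\Lambda_n$ strings that contains $X$ with probability at least $1-\eta_n$, where $\eta_n\to0$. Then
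\[
S_q(*;\mu)_k\geq\liminf_{n\to\infty}\frac1n\log_q\frac{|\cX_n|}{\Lambda_n}.
\]
In addition, $S_q(*)_k\geq S_q(*;0)_k$.
\end{lemma}

\begin{proof}
Draw $\lceil|\cX_n|/(n\Lambda_n)\rceil$ independent uniform codewords from $\cX_n$, and decode to a message whose codeword is on the list. At each of the given times the expected error probability is at most $\eta_n+1/n$. There are finitely many codebooks, so one of them attains this bound on an unbounded set of times. The optimal error probability of a codebook is non-decreasing in $T$, because a decoder can simulate further mutations. Hence this codebook attains the bound at all times.

Now let $\mu=0$, fix a codebook with $n\geq k$, and let $e(t)$ be its optimal error probability after $t$ random duplications. It is non-decreasing in $t$. The number $K_T$ of duplications by time $T$ is independent of the message and of the sequence of strings visited, and it is determined by the output length. Thus the optimal error probability at time $T$ is $\E\,e(K_T)$, which tends to $\sup_te(t)$ as $T\to\infty$. Different values of $t$ give outputs of different lengths, so the optimal decoders combine into a single one.
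\end{proof}

We realize the continuous-time channel by giving each letter two independent Poisson \emph{clocks}. When its duplication clock rings, the $k$-factor ending at that letter is duplicated. The $k$ new letters are its \emph{children}, and they receive new clocks. When its substitution clock rings, the letter is overwritten, and we regard the new symbol as part of the clock. The duplication clocks of the first $k-1$ letters of the input are ignored, and the factors we consider lie after these letters.

Let $u$ be a factor at a specified position. Its \emph{descendant} $u(\tau)$ is the factor formed, $\tau$ time units later, by its letters and all their offspring. The clocks of all these letters are the \emph{clocks of $u$}. Disjoint factors have independent clocks, and $|u(\tau)|$ depends only on the clocks of $u$.

The symbols in $u(\tau)$ may depend on what lies to the left of $u$, but not on what lies to its right. We write $u[\tau]$ for the descendant obtained, with the same clocks, when $u$ is preceded only by $k-1$ permanent blanks $\star$, where $\overline\star=\star$. Thus $u[\tau]$ depends only on $u$ and its clocks. Strings to which we apply this notation may themselves contain blanks.

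Finally, each new letter is copied from one letter of the duplicated factor, which is usually not its parent. The \emph{images} of a letter are the letter itself and, recursively, all letters copied from its images. Overwriting does not affect this relation.

\section{Random Duplication of Any Length}
\label{sec:any}

We first show that long factors grow at a predictable speed, and that they shield the letters on their right from those on their left. Both lemmas hold for every $\mu$.

\begin{lemma}
\label{lem:length}
If $|u|=r$, $\tau\geq0$ and $0<\eta\leq1$, then
\[
\Pr\Big(\big||u(\tau)|-re^{k\tau}\big|>\eta re^{k\tau}\Big)\leq2\exp\Big(-\frac{\eta^2r}{6k}\Big).
\]
\end{lemma}

\begin{proof}
Let $Z$ be the length of the descendant of one letter. Its generating function $F=\E z^Z$ satisfies $\partial_\tau F=F^{k+1}-F$, so $F^{-k}=1+e^{k\tau}(z^{-k}-1)$. For $\sigma<1$ and $z=\exp(\sigma e^{-k\tau}/k)$, the right-hand side is at least $1-\sigma$. By independence,
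\[
\E\exp\big(\sigma e^{-k\tau}|u(\tau)|/k\big)\leq(1-\sigma)^{-r/k}.
\]
Chernoff's method bounds the two tails by $\exp(-\frac rk(x-1-\ln x))$ with $x=1\pm\eta$, and $x-1-\ln x\geq\eta^2/6$.
\end{proof}

By padding, the bound on the upper tail also holds when $|u|\leq r$.

\begin{lemma}
\label{lem:wall}
Let $u$ be a factor with $|u|\geq3k$. There is an event of probability at least $1-2^{3-|u|/k}$, depending only on the clocks of $u$, on which the following hold for all $\tau$.
\begin{enumerate}
\item If the factor $v$ directly follows $u$, then $v(\tau)$ is the same whatever lies to the left of $u$. In particular, it equals the corresponding part of $(uv)[\tau]$.
\item No letter to the left of $u$ has an image to the right of $u(\tau)$.
\end{enumerate}
When this event occurs we call $u$ a \emph{wall}.
\end{lemma}

\begin{proof}
We maintain a \emph{clean} suffix of $u(\tau)$, of length $d$, starting with all of $u$. Suppose the duplication clock of its $i$-th letter rings. If $i\geq k$, the new letters are clean and $d$ becomes $d+k$. If $i<k$, we discard the new letters and the first $i$ clean letters, and $d$ becomes $d-i$.

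As long as $d\geq k$, every new letter that is clean, or lies to the right of $u(\tau)$, is copied from a letter that is at that moment clean or to the right of $u(\tau)$. Hence both claims hold if $d$ never drops below $3k$.

While $d\geq3k$, the quantity $2^{-d/k}$ is multiplied by at most $2$ at rate $k-1$, and is halved at rate $d-k+1\geq2k$. It is therefore a supermartingale until $d<3k$, at which point it exceeds $1/8$. This happens with probability at most $8\cdot2^{-|u|/k}$.
\end{proof}

These two facts already give a positive rate.

\begin{theorem}
\label{th:positive}
There is an absolute constant $c>0$ such that
\[
S_q(*)_k\geq\frac{c}{k\log_2q}
\]
for palindromic duplication with any $q\geq2$ and $k\geq1$, and for reverse-complement duplication whenever $q\geq4$ or $k$ is even.
\end{theorem}

\begin{proof}
For even $k$, complementing every second letter turns a reverse-complement duplication into a palindromic one at the same position~\cite[Theorem 4.1]{Zab26}. The two random channels are then equivalent. We may thus assume there are letters $a,b$ with $\{a,\overline a\}\cap\{b,\overline b\}=\emptyset$.

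Take $\mu=0$, $\Delta=Dk$ for a large absolute integer $D$, and $\lambda=\Delta e^{kT}$. A string of $\cX_n$ consists of $k-1$ zeros, then $N$ runs, each equal to $a^{3\Delta}$ or $b^{3\Delta}$, and then padding zeros. Here $N$ is the largest multiple of $64$ that fits. We count positions after the first $k-1$ letters. Divide the runs into groups of $64$, and each run into three blocks of length $\Delta$.

Call a group \emph{good} if each of its $192$ blocks is a wall and has a descendant whose length is within $\lambda/768$ of $\lambda$. The groups are good independently. By Lemmas~\ref{lem:length} and~\ref{lem:wall}, each is good with probability at least $0.99$ if $D$ is large enough.

Let $P$ be the number of letters preceding the descendant of a group, and let $\kappa=\lfloor2P/\lambda\rfloor$. If the group is good, position $\lceil\kappa\lambda/2+(3h-1)\lambda\rceil$ lies in the descendant of the last two blocks of its $h$-th run. The first block of this run is a wall, so we may pretend that the run extends to the beginning of the input. The letter at that position is therefore the letter of the run or its complement, and it identifies the run.

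With probability tending to $1$, uniformly in $T$, at most $2\%$ of the groups are not good and every $\kappa$ is at most $12N$. The values $\kappa$ form a non-decreasing sequence, for which there are at most
\[
\binom{12N+N/64}{N/64}\leq(769e)^{N/64}\leq2^{0.18N}
\]
choices. For each choice, read off the runs and list all ways of changing at most $2\%$ of them. There are at most $2^{0.15N}$ such ways. Lemma~\ref{lem:coding} now applies with $|\cX_n|=2^N$ and $\Lambda_n=2^{N/2}$, and gives $c=1/(6D)$.
\end{proof}

\section{Random Duplication of Large Length}
\label{sec:large}

In this section $q$ is fixed, $0\leq\mu\leq1$, and $k$ is sufficiently large in terms of $q$. Implied constants depend only on $q$. We set
\[
L\eqdef\ln k,\qquad G\eqdef k^3,\qquad s\eqdef\frac{3L}{k},\qquad B\eqdef\Big\lceil\frac{G}{L^5}\Big\rceil,\qquad m\eqdef2\lceil4\log_2k\rceil.
\]
We let $\Delta$ be the power of two in $[kL^3,2kL^3)$, and put $\lambda_j\eqdef\Delta G^j$. Since $e^{ks}=G$, a factor of length $\Delta$ has a descendant of length about $\lambda_j$ after time $js$.

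The proof compares two quantities. During time $s$, a word that is present leaves many more than $B$ well-separated copies, with constant probability. A word without internal repeats that is absent acquires far fewer than $B$ occurrences in expectation. We iterate this comparison to obtain a test whose reliability does not decay with time. The test gives a short list of words for each part of the input, and most of the input can be assembled from these lists.

\subsection{Words Created by Accident}

\begin{definition}
A word $w\in\Z_q^\ell$ is \emph{generic} if $L^{30}\leq\ell\leq k/L$ and the $2(\ell-m+1)$ factors of length $m$ of $w$ and of $\theta(w)$ are all distinct. We write $\#_w(y)$ for the number of occurrences of $w$ or $\theta(w)$ in $y$.
\end{definition}

In a uniformly random word, two $m$-factors at different positions agree with probability $q^{-m}$. Requiring one $m$-factor to equal $\theta$ of another, or of itself, constrains at least $m/2$ disjoint pairs of letters. Hence a random word of an allowed length fails to be generic with probability at most
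\begin{equation}
\label{eq:generic}
2\ell^2q^{-m/2}\leq2k^{-2}.
\end{equation}

The next lemma makes no assumption on the structure of $v$. This is essential, since we shall apply it to strings produced by the channel after an arbitrarily long time.

\begin{lemma}
\label{lem:create}
If $w$ is generic, $|v|\leq11\Delta$ and $\#_w(v)=0$, then $\E\,\#_w(v[s])=O(G/L^{11})$.
\end{lemma}

\begin{proof}
Let $\ell=|w|$ and $h=\lfloor\sqrt\ell\rfloor\geq m$, and let $y$ be the current string. If $f$ is a factor of $w$ or $\theta(w)$ with $|f|\geq\lfloor\ell/2\rfloor$, then two occurrences of $f$ start more than $|f|-m\geq\ell/4$ positions apart, since $w$ is generic. So $f$ has at most $A\eqdef4|y|/\ell+1$ occurrences in $y$.

We bound the rate at which occurrences of $w$ appear other than by copying a whole occurrence. A substitution creates one only at a position where $y$ differs from $w$ in exactly one letter. There the first or last $\lfloor\ell/2\rfloor$ letters of $w$ already occur, so this rate is at most $2A$.

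Otherwise, a duplication after position $g$ creates an occurrence that crosses one end of the inserted factor. Suppose $a$ of its letters precede that end. We count the pairs $(g,a)$ for each end. For fixed $a$, the longer of the two parts of $w$, or $\theta$ of it, must occur in $y$ at a fixed offset from $g$. Thus each $a$ allows at most $A$ values of $g$.

At the left end, the $m$ letters after the junction are $\theta$ of the $m$ letters before it. As $w$ is generic, $\min(a,\ell-a)<m$. This gives at most $2mA$ pairs.

At the right end, there are at most $4hA$ pairs with $\min(a,\ell-a)<2h$. Every pair satisfies
\[
y_{g+i}=w_{a+i}\quad(1\leq i\leq\ell-a),
\qquad
\overline{y_{g-k+i}}=w_{a+1-i}\quad(1\leq i\leq a).
\]
Let $(g,a)$ and $(g+\delta,a')$ be among the remaining pairs, with $0\leq\delta\leq h$. Comparing their equations gives, for $1\leq i\leq m$,
\[
w_{a'+i}=w_{a+\delta+i}
\qquad\text{and}\qquad
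w_{a'+1-i}=w_{a-\delta+1-i}.
\]
The $m$-factors of $w$ are distinct, so $a'=a+\delta$ and also $a'=a-\delta$. The two pairs therefore coincide. Hence at most $|y|/h+1$ pairs remain.

The total rate is $O((|y|+\ell)/\sqrt\ell)$, and the same holds for $\theta(w)$. Each existing occurrence is copied at rate at most $k$, and $\E|v[\tau]|\leq11\Delta e^{k\tau}$. Thus $\phi(\tau)\eqdef\E\,\#_w(v[\tau])$ satisfies
\[
\phi(0)=0,\qquad \phi'(\tau)\leq k\phi(\tau)+O(\Delta e^{k\tau}/L^{15}).
\]
It follows that $\phi(s)=O(\Delta sG/L^{15})=O(G/L^{11})$.
\end{proof}

The opposite signs in $a'=a\pm\delta$ come from the reversal of the copy.

\subsection{Words That Are Inherited}

We next show that the images of a letter do not crowd together. It is convenient to extend the string indefinitely to the right, which does not affect the descendant of any factor.

\begin{lemma}
\label{lem:pairs}
In a right-infinite string, let $U_\tau$ be the set of positions of the images of one letter at time $\tau$. Then $\E|U_\tau|=e^{k\tau}$. For every $d\geq1$, the expected number of pairs in $U_\tau$ at distance $d$ is at most $2\tau e^{k\tau}$.
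\end{lemma}

\begin{proof}
Each image is copied at rate $k$, which proves the first claim. The diameter of $U_\tau$ grows in steps of at most $2k$, at a rate at most the diameter plus $k$. So it has finite moments of all orders, which justifies differentiating the expectations below.

Let $n_d(U)=|\{p: p,p+d\in U\}|$ and $c_d(\tau)=\E\,n_d(U_\tau)$, so that $c_0(\tau)=e^{k\tau}$. After a duplication following position $g$, position $g+p$ holds an image exactly when position $g+\pi(p)$ held one before, where
\[
\pi(p)=\begin{cases}p&p\leq0,\\ 1-p&1\leq p\leq k,\\ p-k&p>k.\end{cases}
\]
Pairs lying entirely on one side of the inserted factor are unchanged. An old pair at distance $d$ is pulled apart by $d$ values of $g$. The other pairs at distance $d$ in the new string are $(g+p,g+p+d)$ with $1-d\leq p\leq k$. Summing over $g$, we obtain
\[
c_d'=-d\,c_d+\sum_{p=1-d}^{k}c_{|\pi(p+d)-\pi(p)|}.
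\]
The sum has $d+k$ terms. At most one has index $0$, since this requires $2p+d=1$. So $b_d\eqdef e^{-k\tau}c_d$ satisfies
\begin{equation}
\label{eq:max}
b_d'\leq1+(d+k)\Big(\sup_{i\geq1}b_i-b_d\Big).
\end{equation}

Fix $\tau_0$. The size and diameter of $U_\tau$ are non-decreasing, so dominated convergence shows that $b_d\to0$ uniformly on $[0,\tau_0]$ as $d\to\infty$. If $b_d(\tau)-2\tau$ were positive for some $d\geq1$ and $\tau\leq\tau_0$, it would attain its maximum over this range at a point with $\tau>0$. At that point $b_d'\geq2$, whereas~\eqref{eq:max} gives $b_d'\leq1$. This is a contradiction.
\end{proof}

Fix an occurrence of a word $w$. Its \emph{intact copies} are defined as follows. Initially the occurrence is the only one. When a duplicated factor contains an intact copy, the corresponding part of the inserted factor is a new intact copy. A copy ceases to be intact when letters are inserted inside it or one of its letters is overwritten. Intact copies are disjoint, and each spells $w$ or $\theta(w)$. If the occurrence lies in a factor $u$, the positions of its intact copies within $u(\tau)$ depend only on the clocks of $u$.

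\begin{lemma}
\label{lem:copies}
Let $|u|=2\Delta$, and consider its prefix of length $\ell\leq k/L$. With probability at least $1/50$, the string $u(s)$ contains $400B$ disjoint factors of length $4\Delta$, each beginning with an intact copy of this prefix.
\end{lemma}

\begin{proof}
Extend the string to the right. Let $W_\tau$ be the number of intact copies, and let $U_\tau$ be the set of images of the first letter of $u$. Each intact copy contains such an image. Each is copied at rate $k-\ell+1$ and destroyed at rate $\ell-1+\mu\ell\leq k$. Hence $e^{-\gamma\tau}W_\tau$ is a martingale of mean $1$, where
\[
\gamma=k-2\ell+2-\mu\ell\geq k-3\ell\geq0.9k.
\]

A single mutation destroys at most one copy. The number it creates is at most the number of images in the duplicated factor. By Lemma~\ref{lem:pairs}, the squared jumps of $W_\tau$ therefore accumulate at expected rate at most
\[
k\,\E|U_\tau|+k\,\E\Big(|U_\tau|+2\sum_{d=1}^{k-1}n_d(U_\tau)\Big)\leq(2k+4k^2\tau)e^{k\tau}.
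\]
Consequently,
\[
\E(e^{-\gamma s}W_s)^2\leq1+\int_0^\infty(2k+4k^2\tau)e^{-0.8k\tau}\,d\tau<10.
\]
We also have $e^{\gamma s}\geq Ge^{-3\ell s}\geq e^{-9}G$. By the Paley--Zygmund inequality, $W_s\geq e^{-9}G/2$ with probability at least $1/40$.

Join two intact copies by an edge if they start fewer than $4\Delta$ positions apart. They then contain images at distance at most $5\Delta$. By Lemma~\ref{lem:pairs}, the expected number of edges is at most $10\Delta sG=O(L^4G)$. By Markov's inequality there are $O(L^4G)$ edges with probability at least $1-1/400$. If the second half of $u$ is a wall, all the copies lie in $u(s)$.

These three events hold together with probability at least $1/40-1/400-2^{3-L^3}\geq1/50$. By Tur\'an's theorem, a graph with $V$ vertices and $E$ edges has an independent set of size at least $V^2/(V+2E)$. Here this is $\Omega(G/L^4)\geq400B+1$. Discarding the rightmost copy of the independent set leaves the required factors.
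\end{proof}

\subsection{A Test at All Scales}

\begin{definition}
Consider a collection of intervals of positions in a string. A \emph{$0$-cluster} is a member of the collection. For $j\geq1$, a \emph{$j$-cluster} is an interval of length at most $4\lambda_j$ that contains $B$ clusters of level $j-1$, with at least $\lambda_{j-1}$ letters between any two of them. A word $w$ is \emph{$j$-visible} in $z$ if the collection of occurrences of $w$ and $\theta(w)$ in $z$ has a $j$-cluster.
\end{definition}

Visibility is determined by the string $z$ alone. It is preserved when $z$ is extended or $j$ is decreased. We begin by showing that inherited words pass the test.

\begin{lemma}
\label{lem:complete}
In the setting of Lemma~\ref{lem:copies}, for every $j\geq0$, the intact copies in $u(js)$ have a $j$-cluster with probability at least $1/100$.
\end{lemma}

\begin{proof}
We use induction, the case $j=0$ being trivial. Condition on a history up to time $s$ in which the event of Lemma~\ref{lem:copies} occurs. Split each of the $400B$ factors into halves. Call the factor successful if, after a further time $(j-1)s$, its first half yields a $(j-1)$-cluster and its second half has a descendant of length at least $\lambda_{j-1}$.

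The factors succeed independently. By induction and Lemma~\ref{lem:length}, each succeeds with probability at least $1/200$. By Chebyshev's inequality, at least $B$ succeed with conditional probability at least $1-2/B$. If also $|u(js)|\leq4\lambda_j$, then $u(js)$ is a $j$-cluster. The probability of all this is at least $1/50-2/B-2e^{-L^3/3}\geq1/100$.
\end{proof}

To show that few other words pass the test, we need to localize clusters. Cut a string $y$ into blocks of length $\Delta$, numbered $1,\dots,R$, where the last may be shorter. Its \emph{$i$-th window} $y^{(i)}$ is the concatenation of those blocks among $i-1,\dots,i+9$ that exist. Windows have length at most $11\Delta$, and windows whose indices differ by at least $11$ are disjoint.

\begin{lemma}
\label{lem:local}
Let $j\geq1$. With probability at least $1-3Re^{-L^3/24}$, the following hold for all $i$. The descendant of block $i$ in $y[js]$ has length at most $2\lambda_j$. Every factor of $y[js]$ of length at most $4\lambda_j$ that starts in this descendant is a factor of $y^{(i)}[js]$.
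\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:length} and~\ref{lem:wall}, with the stated probability all blocks have descendants of length at most $2\lambda_j$, and all full blocks are walls with descendants of length at least $\lambda_j/2$. A factor as in the statement cannot contain the descendants of nine full blocks, so it lies in the descendant of blocks $i,\dots,i+9$. This descendant is the same in $y[js]$ and in $y^{(i)}[js]$, because either block $i-1$ is a wall, or $i=1$ and the window is a prefix of $y$.
\end{proof}

The following is the central estimate. Its error bound does not depend on $j$, and it covers all generic words at once.

\begin{lemma}
\label{lem:sound}
Let $\epsilon\eqdef e^{-L^3/30}$. For every $j\geq1$ and every $v$ with $|v|\leq11\Delta$, with probability at least $1-\epsilon$, every generic word $w$ that is $j$-visible in $v[js]$ satisfies $\#_w(v[s])\geq B/100$.
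\end{lemma}

\begin{proof}
For $j=1$ the conclusion always holds, since a $1$-cluster contains $B$ occurrences. Assume the lemma for $j$, and put $y=v[s]$, so that $v[(j+1)s]=y[js]$. By Lemma~\ref{lem:length}, $y$ has $R\leq22G$ blocks, except with probability $2e^{-L^3}$. Condition on such a $y$. We require three events concerning the clocks after time $s$.

\textbf{Event 1:} The conclusion of Lemma~\ref{lem:local} holds. This fails with probability at most $66Ge^{-L^3/24}$.

\textbf{Event 2:} The conclusion of the present lemma, at level $j$, fails for at most $11$ windows of $y$. Otherwise it fails for two disjoint windows. These have independent clocks, so by induction Event 2 fails with probability at most $(22G)^2\epsilon^2$.

\textbf{Event 3:} For every generic $w$, fewer than $B/10$ indices $i$ satisfy
\begin{equation}
\label{eq:false}
\#_w(y^{(i)})=0\qquad\text{and}\qquad\#_w(y^{(i)}[s])\geq B/100.
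\end{equation}
For fixed $w$ and $i$, Lemma~\ref{lem:create} and Markov's inequality bound the probability of~\eqref{eq:false} by some $p=O(L^{-6})$. Note that $Rp=O(B/L)$. Within a residue class of indices modulo $11$, these events are independent. The probability that $b\eqdef\lceil B/110\rceil$ of them occur in one class is at most $(eRp/b)^b\leq2^{-b}$. There are at most $q^k$ generic words, so Event 3 fails with probability at most $11q^k2^{-B/110}$.

Since $G=e^{3L}$ and $B\geq k^2$, the total failure probability is at most
\[
2e^{-L^3}+66Ge^{-L^3/24}+(22G)^2\epsilon^2+11q^k2^{-B/110}\leq\epsilon.
\]

Suppose now that all three events hold, and that a generic $w$ is $(j+1)$-visible in $y[js]$. Then there are $B$ clusters of level $j$, with at least $\lambda_j$ letters between any two. By Event 1, at most two of them start in the descendant of any one block, and $w$ is $j$-visible in $y^{(i)}[js]$ for at least $B/2$ indices $i$. By Event 2, all but $11$ of these indices have $\#_w(y^{(i)}[s])\geq B/100$. By Event 3, at least $0.4B-11$ of them have $\#_w(y^{(i)})>0$. An occurrence lies in at most $11$ windows, so
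\[
\#_w(y)\geq\frac{0.4B-11}{11}\geq\frac B{100}.\qedhere
\]
\end{proof}

\subsection{The Capacity}

Let $I\eqdef\lceil50L\rceil$. We observe the channel at time $T=Js$, where $J>I$ is an arbitrary integer, and apply the test at level $J-I$. The next two lemmas show that the resulting list is short, and that it rarely misses a stored word.

\begin{lemma}
\label{lem:list}
Let $|v|=8\Delta$. With probability at least $1-1/k$, at most $e^{200L^2}$ generic words are $(J-I)$-visible in $v[T]$.
\end{lemma}

\begin{proof}
Except with probability $2e^{-L^3}$, the string $y=v[Is]$ has $R\leq16G^I\leq e^{151L^2}$ blocks. Condition on such a $y$. Apply Lemma~\ref{lem:local} to $y$ and Lemma~\ref{lem:sound} to each window, both with $j=J-I$. By Lemma~\ref{lem:length} we may also require $|y^{(i)}[s]|\leq22\Delta G$ for all $i$. The total failure probability is $O(e^{151L^2}\epsilon)\leq1/k$.

If nothing fails, every generic $w$ that is $(J-I)$-visible in $v[T]$ has $\#_w(y^{(i)}[s])>0$ for some $i$. There are at most $2k\cdot R\cdot22\Delta G\leq e^{200L^2}$ such words.
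\end{proof}

\begin{lemma}
\label{lem:recover}
Let $|u|=3\Delta$, and fix an occurrence of a word of length $\ell\leq k/L$ within the first $\Delta$ letters of $u$. With probability $1-O(\ell L^2/k)$, its intact copies in $u(T)$ have a $(J-I)$-cluster.
\end{lemma}

\begin{proof}
The original occurrence ceases to be intact before time $Is$ with probability at most $2\ell Is=O(\ell L^2/k)$. At each time $hs$, $0\leq h<I$, at which it is still intact, make a trial: apply Lemma~\ref{lem:copies} to the factor of length $2\Delta$ that begins with it. This factor lies in $u(hs)$. Given the past, each trial succeeds with probability at least $1/50$. So the probability that all $I$ trials are made and fail is at most $(49/50)^I\leq1/k$.

Suppose the first success is trial $h$. At time $(h+1)s$ we have $400B$ disjoint factors that begin with intact copies. By Lemma~\ref{lem:complete} and independence, one of them yields a $(J-h-1)$-cluster at time $T$, except with probability $0.99^{400B}\leq1/k$. Since $J-h-1\geq J-I$, the claim follows.
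\end{proof}

We can now prove the main theorem.

\begin{theorem}
\label{th:main}
For every $q\geq2$ there are constants $K$ and $k_0$ such that, for all $k\geq k_0$ and all $\mu\in[0,1]$,
\[
S_q(*)_k\geq1-\frac{K(\ln k)^{32}}{k}
\qquad\text{and}\qquad
S_q(*;\mu)_k\geq1-\frac{K(\ln k)^{32}}{k}.
\]
This holds for palindromic duplication and, when $q$ is even, for reverse-complement duplication.
\end{theorem}

\begin{proof}
Let $X$ be uniform on $\Z_q^n$, and let $Y$ be the output at time $T=Js$. We construct a binary \emph{description} from which $X$ can be recovered, given $Y$. We show that it has $O(nL^{32}/k)$ bits with probability tending to $1$ as $n\to\infty$, uniformly in $J$. Trying all descriptions of at most this length then gives a list of size $2^{O(nL^{32}/k)}$, and Lemma~\ref{lem:coding} proves both bounds. The description may depend on the clocks, since only the recovery procedure is used to form the list.

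Set aside the first $k-1$ letters of $X$ and of $Y$. Cut the rest of $X$ into $N$ blocks of length $\Delta$ and a shorter remainder. The first $k-1$ letters, the first three blocks, the last four blocks and the remainder are written out in full. Their cost does not grow with $n$.

\textbf{Step 1: Positions.} Let $P_i$ be the number of letters of $Y$ preceding the descendant of block $i$, and let $\kappa_i=\lfloor P_i/\lambda_J\rfloor$. We write the increments of $\kappa_1,\dots,\kappa_N$ in unary. By Lemma~\ref{lem:length}, $\kappa_N\leq2N$ with probability tending to $1$, uniformly in $J$. In that case this step costs at most $3N$ bits.

\textbf{Step 2: Lists.} For $4\leq i\leq N-4$, let $z^{(i)}$ be the factor of $Y$ in positions $\kappa_i\lambda_J+1,\dots,(\kappa_{i+3}+1)\lambda_J$, truncated if $Y$ ends earlier. It contains the descendant of blocks $i,i+1,i+2$. Let $\mathcal L_i$ be the lexicographically ordered list of generic words that are $(J-I)$-visible in $z^{(i)}$. It is determined by $Y$ and Step 1.

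Call block $i$ \emph{good} if the following hold:
\begin{enumerate}
\item Blocks $i-2$, $i-1$, $i+3$ and $i+4$ have descendants of length at least $\lambda_J/2$.
\item Block $i-3$ is a wall.
\item The conclusion of Lemma~\ref{lem:list} holds for the concatenation $v$ of blocks $i-3,\dots,i+4$.
\end{enumerate}
A block is good with probability $1-O(1/k)$. The first condition places $z^{(i)}$ inside the descendant of blocks $i-2,\dots,i+4$. By the second, $z^{(i)}$ is then a factor of $v[T]$. By the third, $|\mathcal L_i|\leq e^{200L^2}$. We write one bit per block to say whether it is good, and we write out every block that is not.

\textbf{Step 3: Good blocks.} Let $\ell_0$ be the least power of two that is at least $L^{30}$, and let $\ell_1$ be the greatest power of two that is at most $k/L$. For each power of two $\ell\in[\ell_0,\ell_1]$, cut block $i$ into \emph{pieces} of length $\ell$. Call a piece \emph{recovered} if it is generic and its intact copies in the descendant of blocks $i,i+1,i+2$ have a $(J-I)$-cluster. A recovered piece belongs to $\mathcal L_i$. By~\eqref{eq:generic} and Lemma~\ref{lem:recover}, a piece of length $\ell$ fails to be recovered with probability $O(\ell L^2/k)$.

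In a good block we describe each piece of length $\ell_1$ recursively. One bit says whether the piece is recovered. If it is, we write its index in $\mathcal L_i$, using exactly $\lceil200L^2/\ln2\rceil$ bits. If it is not, we describe its two halves in the same way, unless its length is $\ell_0$, in which case we write it out. Clearly $Y$ and the three steps determine $X$.

It remains to bound the cost. A block has $O(\Delta L/k)$ pieces of length $\ell_1$. A shorter piece is visited only if the piece of twice its length that contains it is not recovered. So for each of the $O(L)$ shorter lengths $\ell$, the expected number of visited pieces is
\[
\frac\Delta\ell\cdot O\Big(\frac{\ell L^2}k\Big)=O\Big(\frac{\Delta L^2}k\Big).
\]
Flags and indices therefore cost $O(\Delta L^5/k)$ bits per block in expectation. The expected number of letters written out in Step 3 is $O(\Delta\ell_0L^2/k)=O(\Delta L^{32}/k)$. Step 2 adds $1+O(\Delta/k)$ bits. The expected cost of a block is thus $O(\Delta L^{32}/k)$.

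The number of bits spent on block $i$ in Steps 2 and 3 depends only on the letters and clocks of blocks $i-3,\dots,i+4$. It is bounded in terms of $k$ and $q$ alone. Hence the variance of the sum of these costs is at most $N$ times a constant that does not depend on $n$ or $J$. By Chebyshev's inequality, the whole description has $O(nL^{32}/k)$ bits with probability tending to $1$, uniformly in $J$.
\end{proof}

\begin{corollary}
For every fixed alphabet and either duplication type, $\lim_{k\to\infty}S_q(*)_k=1$. For palindromic duplication, and for reverse-complement duplication with $q\geq4$, we also have $\inf_{k\geq1}S_q(*)_k>0$.
\end{corollary}

\begin{proof}
The first claim follows from Theorem~\ref{th:main} and the trivial bound $S_q(*)_k\leq1$. For the second, apply Theorem~\ref{th:positive} to the finitely many $k$ for which $S_q(*)_k<1/2$.
\end{proof}

\section{Conclusion}
\label{sec:conc}

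The vanishing capacity found in~\cite{YS23} is a worst-case phenomenon. Over the DNA alphabet, data can be stored at a positive rate through any number of random reverse-complement or palindromic duplications of any fixed length. As that length grows, the achievable rate tends to $1$.

Several questions remain. Theorem~\ref{th:main} is asymptotic: we did not optimize the exponent $32$, and the bound is informative only for very large $k$. We do not know the true order of $1-S_q(*)_k$, or good numerical bounds for small $k$. In the binary reverse-complement channel, positivity is undecided here for finitely many odd $k$. Finally, our codes come from random coding, and it would be useful to attain the same rates with explicit codes and efficient decoders.

\end{document}
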